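# How many L-moments identify a semiparametric two-component mixture?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-component mixtures whose unknown component is only required to share its L-moments of orders $2,\dots,\ell$ with a reference distribution $G$. We ask how large $\ell$ must be for the model to be identifiable, whatever the unknown component is. All distributions have a finite mean.

Suppose that the other component $H$ is known and continuous, and that the support of $G$ is a nondegenerate interval. We prove that no $\ell$ suffices if and only if $G$ is, up to location, the convolution of $H$ with a multiple of a geometric or an exponential variable. When $H$ is $G$ contracted by a factor $1-\varepsilon$, and $G$ has a regular positive density with tails of Weibull type, the smallest $\ell$ has exact order $\varepsilon^{-1/2}$, with one exception: for Gaussian $G$ it has exact order $\varepsilon^{-3/4}(\log 1/\varepsilon)^{-1/4}$. For smooth models with parameters in a compact set and positive reference densities, a finite $\ell$ suffices if the underlying parametric mixture is identifiable and has linearly independent derivatives.

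The upper bounds rest on a distribution-free inequality of optimal order: two distribution functions with the same first $\ell$ L-moments are within $O(1/\ell)$ of each other in $L^2$, once the L-scale is fixed.

## Introduction

Consider the distribution function
$$\lambda H(x)+(1-\lambda)F(x),\qquad x\in\mathbb R,\tag{0.1}$$
where $H$ is known or parametric, and $\lambda\in(0,1)$ and $F$ are unknown. Some restriction on $F$ is needed, since a part of $H$ can always be moved into $F$. Bordes et al. (2006) assume that $F$ is symmetric. Patra and Sen (2016) estimate the decomposition which attributes as much as possible to $H$. Jain et al. (2018) take $F$ in a skew normal family, and Al Mohamad and Boumahdaf (2016) constrain its moments.

Building on Decurninge and Broniatowski (2014), Al Mohamad (2016) constrains the L-moments of $F$ instead, which only requires a finite mean. His Propositions 3.1 and 3.2 obtain identifiability by assuming that the resulting nonlinear equations have a unique solution. His Example 3.1 finds a curve of solutions under one constraint and suggests adding another one. This leads to our question: does adding constraints ever make the model identifiable, and how many are needed?

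Counting parameters does not answer it. However many constraints are imposed, $F$ ranges over an infinite dimensional class, and the L-moments of a mixture are not functions of the L-moments of its components. A statement about all $F$ must therefore control this whole class. We know of no earlier such statement for L-moment constraints.

For known continuous $H$ and a reference distribution supported by an interval, we determine exactly when finitely many constraints suffice (Theorem 3.1). We give a sufficient condition for smooth models with parameters in a compact set (Theorem 3.2). We then find the exact order of the required number for nearby members of a scale family with tails of Weibull type (Theorem 4.1). In that setting one constraint is enough if the known component is the wider one. If it is slightly narrower, the number diverges, and it diverges faster for the Gaussian than for any other such family.

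We need a quantitative form of the fact that L-moments determine a distribution (Hoeffding, 1953; Hosking, 1990). Two recent results are close. Lando and Tedesco (2026) obtain the $L^1$ rate $\ell^{-1/2}$ for the distribution carried by $\ell$ expected order statistics, under a condition stronger than finite variance. Schindl et al. (2026) obtain the rate $\ell^{-1/2}$ for the Legendre reconstruction of the quantile function, under more than two moments. In a different metric, the $L^2$ distance between distribution functions, we obtain the optimal rate $\ell^{-1}$ assuming only a finite mean (Theorem 2.1).

Section 1 defines the model and its identification order. Section 2 compares distributions which share their first L-moments. Section 3 studies when the order is finite, and Section 4 studies its growth. Proofs are collected in the Appendix.

## 1. Semiparametric mixtures defined through L-moments constraints

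### 1.1 L-moments: definition and notation

Every distribution function (cdf) in this paper has a finite mean. The L-moments of $F$ are
$$\lambda_r(F)=\int_0^1F^{-1}(u)L_{r-1}(u)\,du,$$
where $L_r$ is the shifted Legendre polynomial of degree $r$. Thus $\lambda_1$ is the mean, and $\lambda_2=\int F(1-F)\,dx$ is the L-scale.

Let $\mathcal K_\ell$ be the space of polynomials of degree at most $\ell$ which vanish at $0$ and $1$, and let $\mathcal K=\bigcup_\ell\mathcal K_\ell$. For $K\in\mathcal K$ put
$$T_K(F)=\int K(F(x))\,dx=-\int_0^1K'(u)F^{-1}(u)\,du .$$
For a reference cdf $G$ and $\ell\ge2$, define
$$\mathcal M_\ell(G)=\{F:\lambda_r(F)=\lambda_r(G),\ 2\le r\le\ell\}=\{F:T_K(F)=T_K(G)\ \text{for all }K\in\mathcal K_\ell\}.$$
As in Al Mohamad (2016), the location of $F$ is free.

We write $G_\mu=G(\cdot-\mu)$ and $\Psi_F(x)=\int_{-\infty}^xF$. Divided differences are denoted by $K[a,b]$ and $K[a,b,c]$. The latter is an average of $K''/2$ over the interval spanned by $a,b,c$. Norms of functions of $x$ are taken on $\mathbb R$, and norms of polynomials on $[0,1]$.

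### 1.2 The identification order

**Definition 1.1.** The *identification order* $\ell^*(H,G)$ is the smallest $\ell\geq2$ for which (0.1) is a one-to-one function of $(\lambda,F)\in(0,1)\times\mathcal M_\ell(G)$. It is infinite if there is no such $\ell$.

The classes $\mathcal M_\ell(G)$ decrease, so the model is identifiable for every $\ell\ge\ell^*$. Given $F$ and $s$, we always write
$$\bar s=1-s,\qquad \tilde F=\bar sF+sH .$$
We call $(F,s)$ a *confounding pair of order $\ell$* if $0<s<1$ and both $F$ and $\tilde F$ belong to $\mathcal M_\ell(G)$.

**Proposition 1.1.**

1. We have $\ell<\ell^*(H,G)$ if and only if there is a confounding pair of order $\ell$.
2. Such a pair satisfies, for every $K\in\mathcal K_\ell$,
$$T_K(H)-T_K(G)=\bar s\int K[H,\tilde F,F]\,(F-H)^2\,dx.\tag{1.1}$$
In particular,
$$\bar s\,\|F-H\|_2^2=\lambda_2(G)-\lambda_2(H).\tag{1.2}$$
3. We have $\ell^*(H,G)=2$ if and only if $\lambda_2(H)>\lambda_2(G)$.

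The first assertion is a general fact about mixtures with a known component; see Lemma 2 of Jain et al. (2018).

## 2. Distributions which share their first L-moments

**Theorem 2.1.** Let $\ell\ge2$, and suppose that $\lambda_r(F)=\lambda_r(G)$ for $1\le r\le\ell$. Then
$$\int(F-G)^2\,dx\le\frac{8\pi^2\lambda_2(G)}{\ell^2},\qquad \int|\Psi_F-\Psi_G|\,dG\le\frac{8\pi^2\lambda_2(G)}{\ell^2}.\tag{2.1}$$

**Corollary 2.1.** Suppose that $\|G_n-G\|_1\to0$ and that $F_n$ and $G_n$ share their L-moments of orders $1,\dots,\ell_n$, where $\ell_n\to\infty$. Then $\|F_n-G\|_1\to0$.

**Remark 2.1.** The order $\ell^{-2}$ of the first bound cannot be improved. Let $G$ be uniform on $[0,1]$, and let the quantile measure of $F$ be the Gauss–Legendre rule with $\ell$ nodes. Then $F\in\mathcal M_\ell(G)$. Since $F$ has $\ell+1$ atoms, every translate of it satisfies $\|F-G\|_2^2\ge1/\{12(\ell+2)^2\}$.

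The proof constructs a distribution which lies below both $F$ and $G$ in the convex order and has almost the same L-scale. Hoeffding's distribution would lose a fraction $1/\ell$ of the L-scale. We use a positive polynomial kernel on the sphere, of the kind introduced by Newman and Shapiro (1964), which loses only $O(\ell^{-2})$.

## 3. Identifiability under finitely many constraints

### 3.1 A known parametric component

**Theorem 3.1.** Suppose that $H$ is continuous and that the support of $G$ is an interval, not reduced to a point. Then $\ell^*(H,G)=\infty$ if and only if $G$ is the distribution of
$$X+c_0+c_1E,\qquad c_0,c_1\in\mathbb R,$$
where $X\sim H$, and $E$ is independent of $X$ and is either geometric or exponential.

Here a geometric variable satisfies $\mathbb P(E=k)=s\bar s^{\,k}$ for $k\ge0$, with $0<s<1$. The value $c_1=0$ covers the case where $G$ is a translate of $H$.

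In the geometric case, two translates of $G$ already confound each other. The exponential case is its limit as $s\to0$, and the confounding pairs then have to be constructed by perturbing $G$.

**Example 3.1.** Let $H$ and $G$ satisfy the assumptions of Theorem 3.1.

- If both are symmetric and they are not translates of each other, then $\ell^*<\infty$. Indeed, the quotient of the centered characteristic functions is real near zero, whereas $E$ has a nonzero third cumulant.
- If they are exponential with different rates, as in Example 3.1 of Al Mohamad (2016) with the first rate known, then $\ell^*<\infty$. Indeed, the modulus of the quotient is not constant and has a positive limit at infinity. For $c_0+c_1E$ the modulus is periodic or tends to zero.
- If they are Gamma distributions with a common rate and shapes $k$ and $k+1$ respectively, then $\ell^*=\infty$.

### 3.2 Unknown parameters

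Let $H(\cdot|\theta)$ and $G(\cdot|\alpha)$ be indexed by open subsets $\Theta$ and $\mathcal A$ of Euclidean spaces, with $G(\cdot|\alpha)$ centered. Let $\phi=(\lambda,\theta,\alpha,\mu)$ range over a compact set $\Phi\subset(0,1)\times\Theta\times\mathcal A\times\mathbb R$, and consider the parametric mixture
$$P(x|\phi)=\lambda H(x|\theta)+(1-\lambda)G(x-\mu|\alpha).$$

**Theorem 3.2.** Suppose that:

1. the maps $\theta\mapsto H(\cdot|\theta)-\mathbf 1_{[0,\infty)}$ and $\alpha\mapsto G(\cdot|\alpha)-\mathbf 1_{[0,\infty)}$ are of class $\mathcal C^1$ with values in $L^1(\mathbb R)$;
2. each $G(\cdot|\alpha)$ has a density which is positive almost everywhere;
3. the map $\phi\mapsto P(\cdot|\phi)$ is one-to-one on $\Phi$, and its partial derivatives are linearly independent at each point of $\Phi$.

Then there is a finite $\ell$ such that $\lambda H(\cdot|\theta)+(1-\lambda)F$ determines $(\phi,F)$ among all $\phi\in\Phi$ and all $F\in\mathcal M_\ell(G(\cdot|\alpha))$ with mean $\mu$.

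The assumptions concern only the parametric mixture, while the conclusion covers the whole semiparametric model.

**Example 3.2 (Gaussian and two-sided Weibull).** Let $H$ be Gaussian with unknown mean and variance. Let $G$ be the symmetric two-sided Weibull distribution with unknown scale $\sigma$ and shape $\nu\in(1,2)$. This includes Mixtures 3 and 4 in Section 5.3 of Al Mohamad (2016). As $x\to\infty$,
$$\log\{1-P(x|\phi)\}=-\sigma^{-\nu}x^\nu+\nu\mu\sigma^{-\nu}x^{\nu-1}+\log\frac{1-\lambda}2+o(1).$$
This determines $\nu,\sigma,\mu,\lambda$, and hence $\theta$. After division by $1-P$, the derivatives in these four parameters have exact orders $x^\nu\log x$, $x^\nu$, $x^{\nu-1}$ and $1$. The two Gaussian derivatives are then $o(1)$, and they are linearly independent. Theorem 3.2 therefore applies on every compact parameter set.

## 4. Asymptotic properties of the identification order

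### 4.1 Nearby members of a scale family

We make the following assumption.

**(W)** The cdf $G$ has mean zero and a positive density $g$ on $\mathbb R$, with $\log g$ locally Lipschitz. There are $\beta,c,C>0$ such that, for almost all sufficiently large $|x|$,
$$c|x|^\beta\le-\frac{xg'(x)}{g(x)}\le C|x|^\beta .$$

It holds for the Gaussian, logistic and Laplace distributions, and for the heavy-tailed densities proportional to $\exp\{-(1+x^2)^{\beta/2}\}$ with $0<\beta<1$.

Put $H_\varepsilon(x)=G(x/(1-\varepsilon))$. For $\varepsilon<0$, Proposition 1.1 gives $\ell^*(H_\varepsilon,G)=2$. For small $\varepsilon>0$, define
$$N(\varepsilon)=\begin{cases}\varepsilon^{-3/4}\,(\log 1/\varepsilon)^{-1/4}&\text{if $G$ is Gaussian,}\\[2pt] \varepsilon^{-1/2}&\text{otherwise.}\end{cases}$$

**Theorem 4.1.** Under (W), we have $\ell^*(H_\varepsilon,G)\asymp N(\varepsilon)$ as $\varepsilon\downarrow0$. More precisely:

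(a) There is a constant $C$, depending on $G$, such that $\ell^*(H_\varepsilon,G)\le CN(\varepsilon)$ for all small $\varepsilon$.

(b) Fix any $0<\tilde\lambda<\lambda<1$. There is $c>0$, depending on $G,\lambda,\tilde\lambda$, with the following property. For all small $\varepsilon$ and all $2\le\ell\le cN(\varepsilon)$, there exist $F,\tilde F\in\mathcal M_\ell(G)$ with positive densities such that
$$\lambda H_\varepsilon+(1-\lambda)F=\tilde\lambda H_\varepsilon+(1-\tilde\lambda)\tilde F .$$

Thus any two prescribed proportions, such as $0.1$ and $0.9$, can produce exactly the same mixture when $\ell$ is a small multiple of $N(\varepsilon)$.

**Remark 4.1.** The exponents can be understood as follows. The constraints allow $F$ to oscillate with an amplitude of order $1/\ell$. Mixing turns the square of this oscillation into additional spread, which hides a contraction of order $\ell^{-2}$.

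For the Gaussian, a shift of order $\sqrt\varepsilon$ already hides the contraction up to a remainder of order $\varepsilon^{3/2}$. The reason is the heat equation, which also causes the weak identifiability of parametric Gaussian mixtures (Ho and Nguyen, 2016). The oscillation then has only to dominate this remainder, over a range of width $\sqrt{\log\ell}$.

### 4.2 Comparison with moments constraints

Let $G$ be symmetric with variance $\tau^2$. Constrain instead the variance and the third central moment of $F$ to be those of $G$, the mean $\mu$ remaining free. If $\tilde F$ also has variance $\tau^2$, then
$$\bar s\mu^2=\{1-(1-\varepsilon)^2\}\tau^2 .$$
Its third central moment is then $s\bar s(2-s)\mu^3$, which is not zero. Two central moments therefore identify the model for every $\varepsilon\in(0,1)$, while the number of L-moments needed is unbounded.

### 4.3 Conclusions

For a known continuous component and a reference distribution supported by an interval, finitely many L-moments identify the model except for two families of convolutions. The required number is not bounded in terms of the number of parameters.

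Theorems 3.1 and 3.2 do not give its value, and Theorem 4.1 gives it up to constants. Our results concern identifiability among genuine cdfs. They do not address the extension to signed cumulative functions used in the algorithm of Al Mohamad (2016).

## 5. Appendix: Proofs

We use the following fact several times.

**Lemma 5.1.** Let $A$ be a cdf, and let $f\in L^1(\mathbb R)$ satisfy $\int K'(A)f\,dx=0$ for all $K\in\mathcal K$. Then the image of $f\,dx$ under $A$ is $(\int f)\,du$ on $[0,1]$. If $A$ has a density which is positive almost everywhere, then $f=(\int f)A'$.

*Proof.* The $K'$ are exactly the polynomials of integral zero on $[0,1]$, so the two measures have the same moments. In the second case $A$ is a homeomorphism from $\mathbb R$ onto $(0,1)$. ∎

### 5.1 Proof of Proposition 1.1

Two distinct decompositions of a mixture have distinct proportions $\tilde\lambda<\lambda$. Their unknown components are related by $\tilde F=\bar sF+sH$, with $\bar s=(1-\lambda)/(1-\tilde\lambda)$. This relation can be read in both directions, which proves assertion 1.

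For assertion 2, integrate the identity
$$\bar sK(F)+sK(H)-K(\tilde F)=s\bar s\,K[H,\tilde F,F](F-H)^2 .$$
The choice $K(u)=u^2-u$ gives (1.2). It also shows that, for $F\in\mathcal M_2(G)$, equation (1.2) is equivalent to $\tilde F\in\mathcal M_2(G)$.

If $\lambda_2(H)>\lambda_2(G)$, then (1.2) is impossible. In case of equality, take $F=H$. If $\lambda_2(H)<\lambda_2(G)$, take $F=G_\mu$ with $\mu$ large and solve (1.2) for $s$. ∎

### 5.2 Proof of Theorem 2.1 and Corollary 2.1

*A common minorant.* Let $m=\lfloor(\ell+1)/2\rfloor$, and let $\rho$ be the largest zero of the Legendre polynomial $P_m$ on $[-1,1]$. Bruns' inequality (Szegő, 1975, Theorem 6.21.2) states that $\arccos\rho<\pi/(m+\frac12)$. Hence $1-\rho\le2\pi^2/\ell^2$.

Let $p(t)$ be the multiple of $\{P_m(t)/(t-\rho)\}^2$ such that $\frac12\int_{-1}^1p=1$. Its degree is at most $\ell-1$, and orthogonality gives $\frac12\int_{-1}^1 tp(t)\,dt=\rho$.

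Let $(\xi,\xi')$ have density $p(\xi\cdot\xi')$ with respect to the product of two uniform laws on the unit sphere of $\mathbb R^3$. Both marginals are uniform, and $\mathbb E[\xi|\xi']=\rho\xi'$ by symmetry. The variables $U=(1+\xi_3)/2$ and $U'=(1+\xi'_3)/2$ are therefore uniform on $(0,1)$, and
$$\mathbb E[2U-1\,|\,U']=\rho(2U'-1).$$
Averaging over the longitudes shows that their joint density is a polynomial of degree at most $\ell-1$ in each variable. Consequently
$$Y=\mathbb E[F^{-1}(U')\,|\,U]=\mathbb E[G^{-1}(U')\,|\,U].$$
Let $M$ be the cdf of $Y$. It has the same mean as $F$ and $G$, and Jensen's inequality gives $\Psi_M\le\Psi_F$ and $\Psi_M\le\Psi_G$. By the rearrangement inequality,
$$\lambda_2(M)\ge\mathbb E[Y(2U-1)]=\rho\lambda_2(G).$$
Thus $\kappa:=\lambda_2(G)-\lambda_2(M)\le2\pi^2\lambda_2(G)/\ell^2$.

*The two inequalities.* For cdfs $A,B$ with equal means, put
$$\langle A,B\rangle=\int A(1-B)\,dx=\int\Psi_A\,dB=\int\Psi_B\,dA .$$
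Then $\langle A,A\rangle=\lambda_2(A)$ and $\|A-B\|_2^2=2\langle A,B\rangle-\lambda_2(A)-\lambda_2(B)$.

Since $\Psi_M\le\Psi_F$, we have $\lambda_2(M)\le\langle M,F\rangle\le\lambda_2(F)$, and so $\|F-M\|_2^2\le\kappa$. The same holds for $G$, whence $\|F-G\|_2^2\le4\kappa$.

Next, $\int(\Psi_F-\Psi_G)\,dG=\frac12\|F-G\|_2^2\le2\kappa$. The negative part of $\Psi_F-\Psi_G$ is at most $\Psi_G-\Psi_M$, whose integral against $dG$ is at most $\kappa$. Therefore $\int|\Psi_F-\Psi_G|\,dG\le4\kappa$. ∎

*The corollary.* By the theorem, $F_n\to G$ in $L^2$, and hence at the continuity points of $G$. Since $\lambda_2(F_n)\to\lambda_2(G)$, Scheffé's lemma gives $F_n(1-F_n)\to G(1-G)$ in $L^1$. Outside a fixed compact interval and for large $n$, we have $|F_n-G|\le2F_n(1-F_n)+2G(1-G)$. Dominated convergence concludes. ∎

### 5.3 Proof of Theorem 3.1

For $0\le s<1$ put
$$\Gamma_s(F;K)=\int K[F,\tilde F]\,(H-F)\,dx .$$
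For $s>0$ this equals $\{T_K(\tilde F)-T_K(F)\}/s$. Moreover,
$$|\Gamma_s(F;K)-\Gamma_0(F;K)|\le \tfrac s2\|K''\|_\infty\|F-H\|_2^2.\tag{5.1}$$

*Necessity.* Translate $H$ and $G$ so that they are centered. Let $(F_n,s_n)$ be a confounding pair of order $n$, and let $\mu_n$ be the mean of $F_n$. By Corollary 2.1,
$$\|F_n-G_{\mu_n}\|_1\to0,\qquad\|\tilde F_n-G_{\bar s_n\mu_n}\|_1\to0 .$$
Along a subsequence, $s_n\to s\in[0,1]$.

If $s=1$, then $\tilde F_n\to H$ uniformly, so $H$ is a translate of $G$. If $s<1$, then (1.2) bounds $\mu_n$, and we may assume that $\mu_n\to\mu$.

If $0<s<1$, the limit gives $G_{\bar s\mu}=\bar sG_\mu+sH$. The characteristic function of $G_{\bar s\mu}$ is then that of $H$ multiplied by $s/(1-\bar se^{is\mu t})$. This is the geometric case.

If $s=0$, put $A=G_\mu$. Passing to the limit in $\Gamma_{s_n}(F_n;K)=0$ gives $\int K'(A)(H-A)\,dx=0$ for all $K\in\mathcal K$. By Lemma 5.1, the image of $(H-A)\,dx$ under $A$ is $\mu\,du$. It has no mass at $0$ or $1$, so $H=A$ almost everywhere outside the support of $A$. Inside the support, $A$ is strictly increasing, and we evaluate the image measure on $[0,A(x)]$. Altogether,
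$$\Psi_H-\Psi_A=\mu A\quad\text{almost everywhere.}$$
Hence the characteristic function of $A$ is that of $H$ divided by $1-i\mu t$. This is the exponential case.

*Sufficiency in the geometric case.* Let $A$ be the cdf of $X+c_1E$. Conditioning on whether $E=0$ gives $A=sH+\bar sA_{c_1}$. Thus $(A_{c_1},s)$ is a confounding pair of every order. This also covers $c_1=0$.

*Sufficiency in the exponential case.* By reflection, we may assume that a translate $A$ of $G$ is the cdf of $X+cE$, with $c>0$ and $E$ standard exponential. Then $H=A+cA'$. The density $A'$ is continuous, bounded by $1/c$, and positive to the right of the lower endpoint of the support of $H$.

Put $Q=A^{-1}$ and $I=A'\circ Q$, so that $Q'=1/I\ge c$ and $H(Q(u))=u+cI(u)$.

Fix $\ell$. Let $\eta$ be the sum of a constant and a function in $C_c^\infty(0,1)$ orthogonal to the polynomials of degree less than $\ell$, and assume that $|\eta'|<c$. Then $Q+\eta$ is the quantile function of some $F_\eta\in\mathcal M_\ell(G)$. For $f(x,u)=K'(u)(H(x)-u)$, Fubini's theorem gives
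$$\int\{f(x,F_\eta(x))-f(x,A(x))\}\,dx=-\int_0^1\!\!\int_{Q(u)}^{Q(u)+\eta(u)}\partial_uf(x,u)\,dx\,du .$$
For $K\in\mathcal K_\ell$ we have $\Gamma_0(A;K)=0$ and $\int_0^1 K'\eta=0$. Therefore
$$\Gamma_0(F_\eta;K)=-\int_0^1K''(u)\{cI(u)\eta(u)+R(u,\eta(u))\}\,du,\tag{5.2}$$
where $R(u,y)=\int_0^y\{H(Q(u)+t)-H(Q(u))\}\,dt$. Since $H$ is uniformly continuous, $R(u,y)=o(y)$ uniformly in $u$.

We regard $\Gamma_s(F;\cdot)$ as a vector of $\mathbb R^{\ell-1}$, using the basis of $\mathcal K_\ell$ defined by $K''=u^i$, $0\le i\le\ell-2$. We construct perturbations depending continuously on $z$ in a closed ball of $\mathbb R^{\ell-1}$ and on a small $t>0$. As $t\to0$, a multiple of $\Gamma_0$ will converge uniformly to an invertible affine function of $z$ which vanishes at the center.

This suffices. Fixing first $t$ and then $s>0$ small, (5.1) and Brouwer's theorem give a zero of $\Gamma_s$, that is, a confounding pair.

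Suppose first that $I$ is not a rational function. Then the functions $u^i$, $i\le\ell-1$, and $u^iI$, $i\le\ell-2$, are linearly independent. Choose $\eta_0,\dots,\eta_{\ell-2}\in C_c^\infty(0,1)$ orthogonal to the first group, with $\int u^iI\eta_j=\delta_{ij}$. For $\eta=t\sum z_j\eta_j$, formula (5.2) gives $\Gamma_0/t\to-cz$.

Suppose now that $I$ is rational. On the range of $Q$, the cdf $H$ has a continuous density $h$, and $h\circ Q=I(1+cI')$. This rational function is not identically zero, because $H$ is continuous and vanishes to the left of that range. It is thus positive except at finitely many points.

Take disjoint small intervals around the $\ell-1$ nodes of the Gauss rule for the weight $cI$. In the $j$th interval choose a nonzero test function $\eta_j$ orthogonal to both groups of functions above. Normalize it so that $\pi_j=\frac12(h\circ Q)\eta_j^2\,du$ is a probability measure. For positive $z_j$, put
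$$\eta=-t^2+t\sum_j\sqrt{z_j}\,\eta_j .$$
Then (5.2) gives, uniformly for $z$ in compact sets,
$$t^{-2}\,\Gamma_0\longrightarrow\Big(c\int u^iI\,du-\sum_jz_j\int u^i\,d\pi_j\Big)_{0\le i\le\ell-2}.$$
If the $\pi_j$ were the point masses at the nodes, this affine map would be invertible and would vanish at the Gauss weights, which are positive. For small enough intervals it is still invertible and still vanishes at a positive vector. We center the ball at that vector. ∎

### 5.4 Proof of Theorem 3.2

Suppose that, for each $n$, two distinct pairs $(\phi_n,F_n)$ and $(\phi_n^\circ,F_n^\circ)$ satisfy the constraints of order $n$ and give the same mixture. Along a subsequence, both parameters converge. By Corollary 2.1 and assumption 3 they have the same limit $\phi$, and $F_n,F_n^\circ\to A:=G(\cdot-\mu|\alpha)$ in $L^1$.

Let $r_n$ be the norm of $(\lambda_n^\circ-\lambda_n,\theta_n^\circ-\theta_n,\alpha_n^\circ-\alpha_n)$. It is positive, since otherwise $F_n=F_n^\circ$ and $\mu_n=\mu_n^\circ$. We may assume that this vector, divided by $r_n$, converges to a unit vector $(\dot\lambda,\dot\theta,\dot\alpha)$.

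Equality of the mixtures reads
$$(1-\lambda_n^\circ)(F_n^\circ-F_n)=(\lambda_n^\circ-\lambda_n)\{F_n-H(\cdot|\theta_n)\}-\lambda_n^\circ\{H(\cdot|\theta_n^\circ)-H(\cdot|\theta_n)\}.$$
Thus $(F_n^\circ-F_n)/r_n$ converges in $L^1$ to the function $\dot F$ defined by
$$(1-\lambda)\dot F=\dot\lambda\{A-H(\cdot|\theta)\}-\lambda\,\dot\theta\cdot\nabla_\theta H .$$
For fixed $K\in\mathcal K$ and large $n$, the constraints give
$$\int K[F_n,F_n^\circ](F_n^\circ-F_n)\,dx=T_K(G(\cdot|\alpha_n^\circ))-T_K(G(\cdot|\alpha_n)).$$
Dividing by $r_n$ and passing to the limit, we get $\int K'(A)(\dot F-\dot\alpha\cdot\nabla_\alpha A)\,dx=0$. By Lemma 5.1, $\dot F=\dot\alpha\cdot\nabla_\alpha A-\dot\mu A'$ for some $\dot\mu$. The derivative of $P(\cdot|\phi)$ in the nonzero direction $(\dot\lambda,\dot\theta,\dot\alpha,\dot\mu)$ therefore vanishes, contrary to assumption 3. ∎

### 5.5 Preliminaries for Theorem 4.1

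Write $H=H_\varepsilon$, $\langle x\rangle=1+|x|$ and $v(x)=\int_x^\infty yg(y)\,dy$. Assumption (W) gives $|g'|\le C\langle x\rangle^{\beta-1}g$ and $g\le Ce^{-c|x|^\beta}$. Differentiating $|x|^{2-\beta}g$ and $|x|^{1-\beta}g$ in the tails, we obtain
$$v\asymp\langle x\rangle^{2-\beta}g,\qquad G(1-G)\asymp\langle x\rangle^{1-\beta}g,\qquad gv\le C\,G(1-G).\tag{5.3}$$
The function $W(u)=v(G^{-1}(u))=-\int_0^uG^{-1}$ is positive and concave on $(0,1)$. In particular $W(u)\ge cu(1-u)$.

Given $\mu$ and $s$, put $A=G_\mu$ and $B=G_{\bar s\mu}$, with densities $a$ and $b$. Define $V$ by
$$s\bar s\,V=\Psi_B-\bar s\Psi_A-s\Psi_H .$$
The means balance, so $V$ vanishes at $\pm\infty$. For every $F$,
$$\tilde F-B=\bar s\,(F-A-sV').\tag{5.4}$$
Since $\partial_r\{r\Psi_G(x/r)\}=v(x/r)$, we have
$$V(x)=-\frac{\mu^2}2\,\mathbb E\,g(x-T\mu)+\frac1{\bar s}\int_{1-\varepsilon}^1v(x/r)\,dr.\tag{5.5}$$
The first term is minus the divided difference of $t\mapsto\Psi_G(x-t\mu)$ at $0,\bar s,1$. By the Hermite–Genocchi formula, the variable $T$ takes its values in $[0,1]$ and has mean $(1+\bar s)/3$.

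If $G$ is Gaussian, we take it to be standard, so that $v=g$. Suppose that $0<\mu\le1$, $\varepsilon\le\frac12$ and $\varepsilon/\bar s\le C\mu^2$. Taylor's formula in (5.5) gives, uniformly in $s$,
$$V=(\delta-\gamma\mu^3x)\,g+\mathcal R,\qquad |\mathcal R|+|\mathcal R'|\le C\mu^4\langle x\rangle^3e^{\mu|x|}g,\tag{5.6}$$
where
$$\delta=\frac\varepsilon{\bar s}-\frac{\mu^2}2,\qquad\gamma=\frac{1+\bar s}6\in\Big[\frac16,\frac13\Big].$$

### 5.6 Proof of Theorem 4.1(a)

If the assertion fails, there is a sequence of confounding pairs $(F,s)$ of order $\ell$, with $\varepsilon\to0$ and $\ell/N(\varepsilon)\to\infty$. In particular $\ell\sqrt\varepsilon\to\infty$. We omit the index of the sequence. Let $\mu$ be the mean of $F$, and put $\zeta=F-A$. Constants in this subsection do not depend on $s$.

We use the following elementary bound for a cdf $F$ and a Lipschitz cdf $P$, with $C$ depending on the Lipschitz constant:
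$$\|F-P\|_\infty\le C\|F-P\|_2^{2/3}.\tag{5.7}$$

*Step 1: $G$ is Gaussian and $\mu\to0$.* Since $T_K(H)=(1-\varepsilon)T_K(G)$, equations (1.1) and (1.2) become
$$\bar s\|F-H\|_2^2=\varepsilon\lambda_2(G),\qquad \int K[H,\tilde F,F]\,\frac{(F-H)^2}{\|F-H\|_2^2}\,dx=-\frac{T_K(G)}{\lambda_2(G)}.\tag{5.8}$$
Theorem 2.1 gives $\|\zeta\|_2\le C/\ell$, and we also have $\|H-G\|_2\le C\varepsilon$. Both are $o(\sqrt\varepsilon)$, and hence $o(\|F-H\|_2)$. We may thus replace $F-H$ by $G_\mu-G$ in the probability density appearing in (5.8), with an error $o(1)$ in $L^1$. Also, $F-G_\mu$ and $H-G$ tend to zero uniformly. After extracting a subsequence, there are three cases.

If $|\mu|\to\infty$, then $\bar s\to0$. The probability measure concentrates where $(H,\tilde F,F)$ is near $(1,1,0)$ or $(0,0,1)$. For $K=u^2(1-u)^2$ the integral in (5.8) tends to zero, while the right-hand side is negative. This is impossible.

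If $\mu\to\mu_0\ne0$, then again $\bar s\to0$. We have
$$\int K[G,G,G_{\mu_0}](G_{\mu_0}-G)^2\,dx=-\int K'(G)(G_{\mu_0}-G)\,dx,\qquad T_K(G)=-\int K'(G)\,xg\,dx .$$
The limit of (5.8) is therefore $\int K'(G)(G_{\mu_0}-G+cxg)\,dx=0$ for all $K\in\mathcal K$, with a fixed $c>0$. By Lemma 5.1, $G_{\mu_0}-G=(c'-cx)g$. The left-hand side has constant sign and the right-hand side does not, so this is impossible too.

Hence $\mu\to0$, and $(G_\mu-G)/\mu\to-g$ in $L^2$. Since $T_K(G)=-\int K''(G)gv\,dx$, the limit of (5.8) is
$$\frac{\int K''(G)g^2\,dx}{2\|g\|_2^2}=\frac{\int K''(G)gv\,dx}{\lambda_2(G)}\qquad\text{for all }K\in\mathcal K.$$
Thus $g=cv$, so $g'=-cxg$ and $G$ is Gaussian. This proves (a) for all other distributions.

In the Gaussian case we may assume $\mu>0$ by symmetry. We have also shown that
$$\|F-H\|_2\asymp\mu,\qquad \varepsilon/\bar s\asymp\mu^2,\qquad \mu\ge c\sqrt\varepsilon,\qquad \ell^{-1}=o(\mu).$$
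In particular (5.6) applies, $\delta=O(\mu^2)$, and $\|V'\|_2\le C(|\delta|+\mu^3)$.

*Step 2: an expansion of the constraints.* Let $K\in\mathcal K_\ell$ and $w=K''$. By (5.4), the equalities $T_K(F)=T_K(A)$ and $T_K(\tilde F)=T_K(B)$ read
$$0=\int K'(A)\zeta+\int K[A,A,F]\zeta^2,$$
$$0=\int K'(B)(\zeta-sV')+\bar s\int K[B,B,\tilde F](\zeta-sV')^2 .$$
Subtract them, divide by $s$, and integrate $K'(B)V'$ by parts. This gives
$$\int w(B)\,bV=\int K[B,B,\tilde F]\zeta^2+R_1+R_2+R_3,\tag{5.9}$$
where, with $f=\{K'(A)-K'(B)\}/s$,
$$R_1=\int f\zeta,\qquad R_2=\frac1s\int\big(K[A,A,F]-K[B,B,\tilde F]\big)\zeta^2,$$
$$R_3=\int K[B,B,\tilde F]\,(2\bar s\zeta V'-s\bar sV'^2).$$

Put $\|w\|_*=\|w\|_\infty+\|w'\|_\infty$ and $\Lambda=\ell^{-2}+|\delta|+\mu^3$. We bound the three remainders.

We have $R_1=-\int f'(\Psi_F-\Psi_A)\,dx$, and the mean value theorem gives
$$|f'|\le C\|w\|_*\,\mu\langle x\rangle e^{2\mu|x|}a .$$
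On $|x|\le\mu^{-1/2}$ we use the second inequality in (2.1). Elsewhere we use $|\Psi_F-\Psi_A|\le4\lambda_2(G)$ and the Gaussian tail. Thus $|R_1|\le C\|w\|_*(\mu^{1/2}\ell^{-2}+\mu^4)$.

Next, $\|A-B\|_\infty\le Cs\mu$, and $\|F-\tilde F\|_\infty\le Cs\mu^{2/3}$ by (5.7). Hence $|R_2|\le C\|w\|_*\mu^{2/3}\ell^{-2}$.

The Cauchy–Schwarz inequality gives $|R_3|\le C\|w\|_*\mu(|\delta|+\mu^3)$.

Finally, replacing $w(B)b$ by $w(G)g$ and dropping $\mathcal R$ on the left of (5.9) costs at most $C\|w\|_*\mu\Lambda$. Altogether,
$$\int w(G)(\delta-\gamma\mu^3x)\,g^2\,dx=\int K[B,B,\tilde F]\zeta^2\,dx+O\big(\|w\|_*\mu^{1/2}\Lambda\big).\tag{5.10}$$

*Step 3: two test polynomials.* Taking $w=1$ gives $|\delta|\le C\ell^{-2}+C\mu^{1/2}\Lambda$. Hence $\Lambda\le C(\ell^{-2}+\mu^3)$.

Now take $w=u^k$ with $k=\lfloor\mu^{-1/6}\rfloor$, which is at most $\ell-2$. The integral on the right of (5.10) is nonnegative. We have
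$$\int G^kg^2\,dx=\int_0^1u^kW\,du\ge ck^{-2}.$$
Let $y_k=G^{-1}(1-k^{-1/2})\asymp\sqrt{\log k}$. Since $G^k\le e^{-\sqrt k}$ to the left of $y_k$, the probability density proportional to $G^kg^2$ has mean at least $y_k/2$ for large $k$. Dividing (5.10) by $\int G^kg^2$ therefore gives
$$c\mu^3\sqrt{\log k}\le\delta+Ck^3\mu^{1/2}\Lambda\le C(\ell^{-2}+\mu^3).$$
As $k\to\infty$, it follows that $\mu^3\sqrt{\log1/\mu}\le C\ell^{-2}$. Since $\mu\ge c\sqrt\varepsilon$, we get $\ell\le CN(\varepsilon)$, a contradiction. ∎

### 5.7 Proof of Theorem 4.1(b)

Fix $s$ by $\bar s=(1-\lambda)/(1-\tilde\lambda)$. Constants may now depend on $s$, and $o(1)$ refers to $\varepsilon\to0$. We add small bumps to $A$, and tune them so that all the constraints hold exactly. The combination of a polynomial sampling inequality with a topological existence argument is inspired by Bondarenko et al. (2013).

*Step 1: choice of the shift.* Let $x_\varepsilon=(D\log1/\varepsilon)^{1/\beta}$, with $D$ so large that $G(1-G)\le\varepsilon^{10}$ for $|x|\ge x_\varepsilon/2$. On $|x|\le2x_\varepsilon$, the logarithmic derivatives of $g$, $v$ and $G(1-G)$ are bounded by a power of $\log1/\varepsilon$. These functions therefore vary there by a factor $1+o(1)$ over distances at most $\varepsilon^{1/4}$.

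If $G$ is not Gaussian, take $\mu=0$ and $\delta=\varepsilon/\bar s$. If it is Gaussian, take
$$\delta=(2\varepsilon/\bar s)^{3/2}x_\varepsilon,\qquad\mu=(2\varepsilon/\bar s-2\delta)^{1/2},$$
so that $\mu^3x_\varepsilon\le\delta$. In both cases $\delta^{-1/2}\asymp N(\varepsilon)$, $\varepsilon^2\le\delta\le C\varepsilon$ and $\mu\le C\sqrt\varepsilon$. By (5.5) or (5.6), on $|x|\le x_\varepsilon$ we have
$$\tfrac12\delta v\le V\le2\delta v,\qquad |V'|\le C\delta\langle x\rangle g=o(\sqrt{gV}).\tag{5.11}$$
On $|x|\ge x_\varepsilon-1$ we have $|V'|\le C\varepsilon^{10}$. Since also $\|V\|_\infty\le\|V'\|_1\le C$,
$$\int_{|x|\ge x_\varepsilon-1}(V'^2+b|V|)\,dx\le C\varepsilon^{10}.\tag{5.12}$$
We assume that $\ell\sqrt\delta\le\kappa$, for a small constant $\kappa\le1$ to be chosen.

*Step 2: the bumps.* Choose $\chi_0,\chi_1\in C_c^\infty(0,1)$, respectively symmetric and antisymmetric about $1/2$, with $\int\chi_0=1$ and $\frac12\int\chi_1'^2=1$. For $e,z\in[\frac12,\frac32]$ put
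$$\chi_{e,z}=z\chi_0+\Big(M^2e-\frac{z^2}2\int\chi_0'^2\Big)^{1/2}\chi_1 .$$
For a sufficiently large absolute constant $M$, this is well defined, and
$$\int\chi_{e,z}=z,\qquad\frac12\int\chi_{e,z}'^2=M^2e,\qquad|\chi_{e,z}''|\le\frac{M^2}2 .$$

Starting from $x_0=-x_\varepsilon$, define
$$g_j=g(x_j),\qquad V_j=V(x_j),\qquad d_j=M\sqrt{V_j/g_j},\qquad x_{j+1}=x_j+d_j .$$
Keep the cells $J_j=[x_j,x_{j+1}]$ contained in $[-x_\varepsilon,x_\varepsilon]$, and put $m_j=g_jV_jd_j$. By (5.3) and (5.11), $d_j\le\varepsilon^{1/3}$. On $J_j$ we have $V=(1+o(1))V_j$, and both $a$ and $b$ equal $(1+o(1))g_j$. The enlarged cells $J_j^*=[x_j-d_j,x_j+2d_j]$ have bounded overlap, since nearby cells have comparable lengths.

Given $e_j,z_j\in[\frac12,\frac32]$, let
$$Z(x)=\sum_jV_j\,\chi_{e_j,z_j}\Big(\frac{x-x_j}{d_j}\Big),\qquad F=A+Z'.$$
On $J_j$ we have $|Z''|\le g_j/2$, so $F$ is a cdf with a positive density. By (5.4), $\tilde F=B+Y'$ with $Y=\bar s(Z-sV)$. For $x\in J_j$, the bounds $|Z'|\le g_jd_j/2$ and (5.11) show that $F(x)\in A(J_j^*)$ and $\tilde F(x)\in B(J_j^*)$.

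By construction, $\frac12\int_{J_j}Z'^2=m_je_j$ and $g_j\int_{J_j}Z=m_jz_j$. Consequently, uniformly in all the parameters,
$$\int_{J_j}\big(\tfrac12Z'^2-aZ\big)=m_j\{p_j+o(1)\},\qquad\int_{J_j}\big(\tfrac12Y'^2-bY\big)=m_j\{q_j+o(1)\},\tag{5.13}$$
where
$$p_j=e_j-z_j,\qquad q_j=\bar s^2(e_j-1)-\bar s(z_j-1).$$
This affine change of parameters has determinant $-s\bar s$ and sends $(1,1)$ to $(0,0)$. We may therefore use $(p_j,q_j)\in[-r,r]^2$ as free parameters, for some $r=r(s)>0$.

*Step 3: a sampling inequality.* A weight is *doubling* if its integral over the double of any interval is at most a constant times its integral over that interval. This is true of $W$, which is positive and concave. Bernstein's inequality for doubling weights (Mastroianni and Totik, 2000, Theorem 7.3) states that
$$\int_0^1|w'|\sqrt{u(1-u)}\,W\,du\le C\ell\int_0^1|w|\,W\,du$$
for every polynomial $w$ of degree at most $\ell$, where $C$ depends only on the doubling constant.

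For such $w$, and for $P=A$ or $P=B$, put
$$\mathcal N(w)=\delta\int_0^1|w|W,\qquad S_P(w)=\sum_jm_j|w(P(x_j))|,\qquad O_P(w)=\sum_jm_j\operatorname*{osc}_{P(J_j^*)}w .$$
For $u\in P(J_j^*)$, relations (5.3) and (5.11) give
$$m_j=MV_j\sqrt{g_jV_j}\le C\delta^{3/2}W(u)\sqrt{u(1-u)}.$$
Bounded overlap and Bernstein's inequality then yield $O_P(w)\le C\kappa\,\mathcal N(w)$.

By Markov's inequality, $|w|\ge\|w\|_\infty/2$ on an interval of length $c\ell^{-2}$. As $W\ge cu(1-u)$ and $\ell\le\varepsilon^{-1}$, this gives
$$\|w\|_\infty\le C\ell^4\delta^{-1}\mathcal N(w)\le C\varepsilon^{-6}\mathcal N(w).$$
The intervals $P(J_j)$ have lengths comparable to $g_jd_j$, and they cover $[0,1]$ except for a set of measure $O(\varepsilon^{10})$. Hence
$$\mathcal N(w)\le C\{S_P(w)+O_P(w)\}+C\varepsilon^{10}\|w\|_\infty .$$
For small $\kappa$ and $\varepsilon$, the last two terms are absorbed in the left-hand side. We obtain
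$$O_P(w)\le C\kappa\,S_P(w),\qquad\varepsilon^{10}\|w\|_\infty\le C\varepsilon^4S_P(w).\tag{5.14}$$

*Step 4: the fixed point.* Let $K\in\mathcal K_\ell$ and $w=K''$. Taylor's formula and an integration by parts give
$$T_K(F)-T_K(G)=\int\{K[A,A,F]Z'^2-w(A)\,aZ\}\,dx,$$
$$T_K(\tilde F)-T_K(G)=\int\{K[B,B,\tilde F]Y'^2-w(B)\,bY\}\,dx .$$
On each cell, replace $w$ by its value at $A(x_j)$ in the first formula and at $B(x_j)$ in the second. The integrals of $Z'^2+a|Z|$ and of $Y'^2+b|Y|$ over $J_j$ are $O(m_j)$. Using (5.13) on the cells and (5.12) outside them, we get
$$T_K(F)-T_K(G)=\sum_jm_jp_j\,w(A(x_j))+\mathcal E_A(w),$$
$$T_K(\tilde F)-T_K(G)=\sum_jm_jq_j\,w(B(x_j))+\mathcal E_B(w).$$
The remainders are linear in $w$ and continuous in $(p,q)$. By (5.14), they satisfy
$$|\mathcal E_P(w)|\le\{C\kappa+o(1)\}S_P(w)\le rS_P(w)$$
once $\kappa$ and then $\varepsilon$ are small enough.

The linear forms $w\mapsto\sum_jm_jp_j^*\,w(A(x_j))$, with $|p_j^*|\le r$, make up a compact convex set whose support function is $rS_A$. This set therefore contains $-\mathcal E_A$. The same holds for $B$, with coefficients $q_j^*$.

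Associate with $(p,q)$ the set of all $(p^*,q^*)$ in the cube which represent $(-\mathcal E_A,-\mathcal E_B)$ in this way. This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point. At that point $T_K(F)=T_K(\tilde F)=T_K(G)$ for every $K\in\mathcal K_\ell$.

Thus $(F,s)$ is a confounding pair of order $\ell$ whenever $\ell\le\kappa\delta^{-1/2}$, and $\delta^{-1/2}\asymp N(\varepsilon)$. Both $F$ and $\tilde F$ have positive densities. ∎
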